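\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\hat}{\widehat}
\newcommand{\se}{\mathrm{se}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\bit}{\hat{\beta}_{it}}

\begin{document}

\title{Two-Sample IV: Weak Instruments Do Not Invalidate the Inner Wald Limit of the Iterated Efficient Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Weak instruments are often said to make two-sample IV conservative. We prove an exact version of this claim for confidence limits. The model has one explanatory variable, valid instruments, and independent normal reduced-form and first-stage estimates with known but unrestricted variance matrices. For the iterated efficient estimator, taken at its fixed point nearest zero, the conventional quantity $|\hat\beta|-1.96\,\se$ is a 95\% lower confidence limit for $|\beta|$, and $\hat\beta$ has a median between $0$ and $\beta$. This holds for any number and strength of instruments. It also holds conditionally on the robust first-stage $F$-statistic exceeding any threshold and, for diagonal variance matrices as in Mendelian randomization, after selecting the instruments with large first-stage $t$-ratios. For two-sample two-stage least squares, the lower limit is valid as it stands if the outcome sample is homoskedastic, and with 2.36 in place of 1.96 otherwise. Without iteration, the two-step limit can exceed $|\beta|$ with probability approaching one half. The lower limits are asymptotically valid with estimated variances and a fixed number of instruments. In the absence of screening, replacing only the outer limit gives a valid two-sided confidence set.
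\end{abstract}

\section{Introduction}

The two-sample instrumental variables method of Klevmarken (1982) and Angrist and Krueger (1992) combines a reduced form estimated in one sample with a first stage estimated in another. Because the samples are independent, first-stage noise acts as classical measurement error. Weak instruments are therefore expected to pull the estimate towards zero, see Angrist and Krueger (1995) and Choi, Gu and Shen (2018). In Mendelian randomization this is one of the main arguments for the two-sample design (Pierce and Burgess, 2013).

The formal support for this argument concerns means and limiting distributions. Kasenally, Guan and Windmeijer (2026), KGW hereafter, derive the proportional bias of the two-sample two-stage least squares (ts2sls) estimator under homoskedasticity and homogeneous samples, and a Nagar approximation otherwise. They also propose an efficient two-step estimator, to which their bias results do not apply. Ye, Shao and Kang (2021) analyse the attenuation of the inverse-variance weighted (IVW) estimator with many independent instruments, see also Tse (2026). These results leave open the question that a reader of an empirical study faces. If the reported interval is $[0.2,0.6]$, can one conclude that the effect is at least $0.2$ in size, when the instruments may be weak and were kept because their first stage looked good?

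We show that one can, for a suitably defined efficient estimator. We work in the normal model with known variance matrices, valid instruments and one explanatory variable. Let $\bit$ be the fixed point nearest zero of the KGW two-step update, with conventional standard error $\se_{it}$. Our main result is that, for every $c\geq0$,
\[
P\left(\bit-c\,\se_{it}>|\beta|\right)\leq1-\Phi(c),\qquad
P\left(\bit+c\,\se_{it}<-|\beta|\right)\leq1-\Phi(c).
\]
There is no condition on the number or strength of the instruments, or on the two variance matrices. So the distance of the Wald interval from zero, which we call its inner limit, is a valid lower limit for $|\beta|$ and needs no weak-instruments test. The bounds also hold conditionally on passing a robust first-stage $F$-test. With diagonal variance matrices, they hold after the instruments have been selected for large $t$-ratios in the same first-stage sample that is used for estimation.

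The choice of estimator matters. The bounds hold for ts2sls when the outcome sample is homoskedastic. Under general heteroskedasticity they can fail for ts2sls, whose median can then be biased away from zero, and we give a larger critical value that is always valid. For the two-step estimator without iteration, no fixed critical value is valid at conventional levels.

The closest earlier result is in the December 2026 revision of KGW. They show that, under homoskedasticity and homogeneity, the ts2sls Wald test of $\beta=0$ is undersized, by conditioning on the first stage. That argument is specific to $\beta=0$, as otherwise the residual $\hat\pi_y-\beta\hat\pi_x$ is correlated with the first-stage estimate. For other values of $\beta$ they use the Stock and Yogo (2005) pretest. In the one-sample model, Keane and Neal (2023) document that false rejections of the $t$-test occur mostly in the direction of OLS, and Lee et al.\ (2022) and Angrist and Koles\'ar (2024) study its size with a single instrument. Choi, Gu and Shen (2018) give two-sample versions of the weak-instrument robust tests, whose guarantees are unconditional. Screening on the first stage is known to distort inference (Hall, Rudebusch and Wilcox, 1996; Andrews, Stock and Sun, 2019). Bi, Kang and Taylor (2020) and Ma, Wang and Wu (2023) correct for screening and selection by changing the reference distribution or the estimator. We identify a part of conventional inference that needs no correction.

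Section \ref{sec:model} sets out the model and Section \ref{sec:main} gives the main results. Section \ref{sec:counter} contains the counterexamples, Section \ref{sec:two} treats the outer limit, and Section \ref{sec:app} gives a brief illustration. Proofs are in the Appendix.

\section{Model}\label{sec:model}

There is one explanatory variable $x$ and there are $k_z\geq1$ instruments $z$, with
\[
y=x\beta+u,\qquad x=z'\pi_x+v .
\]
The instruments are valid and $\pi_x$ is common to the two samples, so the reduced-form coefficient of $y$ is $\pi_y=\pi_x\beta$. Let $\hat\pi_y$ and $\hat\pi_x$ be the OLS estimators from samples 1 and 2.

\begin{assumption}\label{ass:normal}
The estimators are independent, with
\[
\hat\pi_y\sim\N(\pi_x\beta,V_y),\qquad\hat\pi_x\sim\N(\pi_x,V_x),
\]
where $V_y$ and $V_x$ are known and positive definite. The parameters $\beta\in\mathbb R$ and $\pi_x\in\mathbb R^{k_z}$ are unrestricted.
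\end{assumption}

This is the limiting model under the weak-instrument asymptotics of Staiger and Stock (1997). As $V_y$ and $V_x$ are unrelated, it allows for heteroskedasticity, clustering and different instrument distributions in the two samples. Section \ref{sec:est} deals with estimated variances. Throughout we ignore the null event $\hat\pi_x=0$ and write $\Pb=1-\Phi$.

\subsection{Estimators}

For a fixed positive definite weight matrix $\Omega$, the one-step estimator and its robust standard error (Pacini and Windmeijer, 2016) are
\begin{equation}\label{eq:one}
\hat\beta_\Omega=\frac{\hat\pi_x'\Omega\hat\pi_y}{\hat\pi_x'\Omega\hat\pi_x},\qquad
\se_\Omega=\frac{\big(\hat\pi_x'\Omega(V_y+\hat\beta_\Omega^2V_x)\Omega\hat\pi_x\big)^{1/2}}{\hat\pi_x'\Omega\hat\pi_x}.
\end{equation}
The ts2sls estimator has $\Omega=Z_1'Z_1$, with $Z_1$ the instrument matrix in sample 1. The IVW estimator has $\Omega=V_y^{-1}$. They coincide if sample 1 is homoskedastic.

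For efficient estimation, define
\[
W(b)=(V_y+b^2V_x)^{-1},\qquad h(b)=\hat\pi_x'W(b)\hat\pi_x,\qquad f(b)=\frac{\hat\pi_x'W(b)\hat\pi_y}{h(b)},
\]
and
\[
g(b)=\hat\pi_x'W(b)(\hat\pi_y-b\hat\pi_x)=h(b)\,(f(b)-b).
\]
The KGW two-step estimator is $\hat\beta_{2s}=f(\hat\beta_{ts2sls})$, with $\se_{2s}=h(\hat\beta_{ts2sls})^{-1/2}$. An iterated estimator solves $b=f(b)$, as in Hansen, Heaton and Yaron (1996) and, for Mendelian randomization, Bowden et al.\ (2019). There may be several solutions. We use
\begin{equation}\label{eq:it}
r=\min\{b\geq0:|f(b)|\leq b\},\qquad\bit=f(r),\qquad\se_{it}=h(\bit)^{-1/2}.
\end{equation}

To see that this is well defined, let $\kappa$ be the ratio of the largest to the smallest of all the eigenvalues of $V_y$ and $V_x$. The condition number of $W(b)$ is at most $\kappa$, so
\begin{equation}\label{eq:fbound}
\sup_b|f(b)-\beta|\leq\kappa\,\|\hat\pi_y-\beta\hat\pi_x\|/\|\hat\pi_x\|.
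\end{equation}
Thus $f$ is bounded, continuous and even. It follows that $r$ exists, that $|f(r)|=r$, and that $\bit$ is the solution of $b=f(b)$ nearest zero. As $|f(b)|>b$ on $[0,r)$, the estimator has the sign of $f(0)$, and
\begin{equation}\label{eq:first}
\bit>0\quad\Longrightarrow\quad g(b)>0\ \text{ for all }0\leq b<\bit .
\end{equation}
With strong instruments, $\bit$ is consistent by (\ref{eq:fbound}). As $\bit=f(\bit)$, it then has the same efficient limiting distribution as $\hat\beta_{2s}$.

\subsection{First-stage screening}

For a vector $a$, let $|a|$ be the vector of absolute values. A set $D$ is \emph{increasing} if $a\in D$ and $a^*\geq a$, elementwise, imply $a^*\in D$.

Let $G$ be a matrix with $GV_xG'=I$. A \emph{$G$-screen} is an event of positive probability of the form
\[
A=\{|G\hat\pi_x|\in D\},
\]
with $D$ an increasing Borel set. The whole sample space is a $G$-screen, so statements conditional on $A$ include unconditional ones.

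The main examples come from the generalized effective $F$-statistic (Montiel Olea and Pflueger, 2013; Windmeijer, 2025),
\[
F(M)=\hat\pi_x'M\hat\pi_x/\tr(MV_x),
\]
with $M$ positive definite. The event $\{F(M)>\tau\}$ is a $G$-screen whenever $GM^{-1}G'$ is diagonal, and such a $G$ exists for every $M$. The robust $F$-statistic $F(V_x^{-1})$ gives a $G$-screen for every $G$. The effective $F$-statistic of KGW is $F(Z_1'Z_1)$.

\section{Iterated Estimation and the Inner Wald Limit}\label{sec:main}

\begin{theorem}\label{th:it}
Let Assumption \ref{ass:normal} hold, and let $A$ be a $G$-screen with $GV_yG'$ diagonal. Then, for every $c\geq0$,
\begin{equation}\label{eq:main}
P\big(\bit-c\,\se_{it}>|\beta|\;\big|\;A\big)\leq\Pb(c),\qquad
P\big(\bit+c\,\se_{it}<-|\beta|\;\big|\;A\big)\leq\Pb(c).
\end{equation}
Further, the distribution of $\bit$ given $A$ has a median in the closed interval between $0$ and $\beta$.
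\end{theorem}

The condition on $G$ restricts the screen only, since any two positive definite matrices can be diagonalized together. In particular, for all $V_y$, $V_x$, $\pi_x$, $\beta$ and $\tau$,
\[
P\left(|\beta|\geq|\bit|-1.96\,\se_{it}\;\middle|\;F(V_x^{-1})>\tau\right)\geq0.95 .
\]
Equivalently, the conventional test of $H_0:|\beta|\leq b_0$, which rejects when the Wald interval misses $[-b_0,b_0]$, is valid for every $b_0\geq0$. The bound $\Pb(c)$ cannot be lowered, because the tail on the side of $\beta$ attains it in the strong-instruments limit.

The theorem concerns the size of the effect. It does not bound the probability of a significant estimate of the wrong sign, unless the interval lies beyond $-\beta$. It also makes no claim about other solutions of $b=f(b)$.

The proof runs as follows. We condition on the sufficient statistic for $\pi_x$ at the true $\beta$, as in Moreira (2003) and Kleibergen (2005). What remains is a standard normal vector $e$, the standardized residual. The set of $e$ for which the interval overstates the effect is complicated, as the weight matrix depends on $e$ through the fixed point. We show that, after a reflection that makes the first-stage coefficients nonnegative, the midpoint of any two of its points is at distance at least $c$ from the origin. Property (\ref{eq:first}) is what makes this work, because it lets us compare the two points at a common weight matrix. The Gaussian isoperimetric inequality then gives the bound $\Pb(c)$. The bounding event is decreasing in $|G\hat\pi_x|$, so screening cannot make it more likely.

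\subsection{The ts2sls and IVW estimators}

\begin{theorem}\label{th:one}
Let Assumption \ref{ass:normal} hold, and let $A$ be a $G$-screen with $G\Omega^{-1}G'$ diagonal.
\begin{itemize}
\item[(a)] If $GV_yG'$ is also diagonal, all conclusions of Theorem \ref{th:it} hold for $\hat\beta_\Omega$ and $\se_\Omega$.
\item[(b)] For any $V_y$ and $c>0$, the two inequalities in (\ref{eq:main}) hold for $\hat\beta_\Omega$ and $\se_\Omega$ with $\Pb(c)$ replaced by
\[
\bar\Psi(c)=\Pb(c)+\tfrac14\exp(-c^2/2).
\]
\end{itemize}
\end{theorem}

Part (a) covers $\Omega=V_y^{-1}$, $\Omega=V_x^{-1}$ and $\Omega=W(b)$ for fixed $b$. It therefore covers the IVW estimator, and ts2sls with a homoskedastic outcome sample and any first-stage variance.

Part (b) covers ts2sls in general, with or without screening on the KGW effective $F$-statistic. The bound does not depend on $k_z$. We have $\bar\Psi(1.96)<0.062$, $\bar\Psi(2.06)<0.05$ and $\bar\Psi(2.36)<0.025$. So $|\hat\beta_{ts2sls}|-2.36\,\se$ is always a 95\% lower limit for $|\beta|$. We do not claim that this constant is the smallest possible.

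The results extend to dependent estimators when $\mathrm{cov}(\hat\pi_y,\hat\pi_x)=b_1V_x$ for a known scalar $b_1$. Then $\hat\pi_y-b_1\hat\pi_x$ is independent of $\hat\pi_x$, and the theorems apply to $\beta-b_1$. The one-sample homoskedastic normal model with known reduced-form variance has this form, with $b_1$ the weak-instruments limit of OLS. In that model the one-sided 2sls $t$-test therefore never over-rejects in the direction away from $b_1$, for any number of instruments.

\subsection{Selection of instruments}

In Mendelian randomization with independent variants, $V_y$ and $V_x$ are diagonal. The instruments are often selected from the same first-stage estimates that enter the estimator. Call a selection rule $\hat S\subseteq\{1,\ldots,k_z\}$ \emph{stable} if it depends only on the absolute first-stage $t$-ratios, and is unchanged when those of the selected instruments are increased. Keeping all instruments above a significance threshold is stable, as is keeping a fixed number of the strongest.

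\begin{corollary}\label{cor:sel}
Let Assumption \ref{ass:normal} hold with $V_y$ and $V_x$ diagonal, and let $\hat S$ be stable. Let $S$ be a nonempty set with $P(\hat S=S)>0$. Conditionally on $\hat S=S$, the conclusions of Theorem \ref{th:it} hold for the iterated and IVW estimators computed from the instruments in $S$.
\end{corollary}

To see this, condition on the first-stage estimates outside $S$. The instruments in $S$ still satisfy Assumption \ref{ass:normal}, and $\{\hat S=S\}$ is either a null event or a $G$-screen for them with $G$ diagonal. Apply Theorems \ref{th:it} and \ref{th:one}(a) and average the probability bounds.

So the winner's curse does not invalidate the inner limit, and no third sample is needed for it. The standard error must include the term $\hat\beta^2V_x$, as in (\ref{eq:one}). The first-order IVW standard error omits this term and is not covered.

\subsection{Estimated variances}\label{sec:est}

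\begin{assumption}\label{ass:asy}
Along a sequence of data generating processes, $k_z$ is fixed, $\beta_n\to\beta\in\mathbb R$, the sequence $\pi_{x,n}$ is arbitrary, and
\[
\sqrt n\begin{pmatrix}\hat\pi_y-\pi_{x,n}\beta_n\\ \hat\pi_x-\pi_{x,n}\end{pmatrix}
\stackrel{d}{\to}\N\left(0,\begin{pmatrix}\Sigma_y&0\\0&\Sigma_x\end{pmatrix}\right).
\]
Further, $n\hat V_y\stackrel{p}{\to}\Sigma_y$, $n\hat V_x\stackrel{p}{\to}\Sigma_x$ and $\Omega_n/n\stackrel{p}{\to}\Omega$, with positive definite limits.
\end{assumption}

Compute all statistics with $\hat V_y$, $\hat V_x$ and $\Omega_n$. Let $A_n$ be the whole sample space or the event $\{F(M_n)>\tau_n\}$, where $\tau_n$ converges in probability to a constant $\tau$. For the iterated estimator we allow $M_n=\hat V_x^{-1}$ or $\hat V_y^{-1}$, and for the one-step estimator $M_n=\hat V_x^{-1}$ or $\Omega_n$.

\begin{proposition}\label{pr:asy}
Under Assumption \ref{ass:asy}, for $c>0$ and either sign,
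\[
\limsup_{n\to\infty}P\big(\pm\bit-c\,\se_{it}>|\beta_n|\;\big|\;A_n\big)\leq\Pb(c).
\]
The same holds for the one-step estimator with the bound $\bar\Psi(c)$, and with the bound $\Pb(c)$ if $G\Sigma_xG'$, $G\Sigma_yG'$ and $G\Omega^{-1}G'$ are all diagonal for some nonsingular $G$.
\end{proposition}

As $\pi_{x,n}$ is arbitrary, this covers strong, weak and irrelevant instruments and all intermediate cases.

\section{Some Counterexamples}\label{sec:counter}

The next result shows that attenuation is not a property of the two-sample design alone.

\begin{proposition}\label{pr:counter}
Let $k_z=2$, $\beta=1$ and $c\geq0$.
\begin{itemize}
\item[(a)] There is a sequence of models satisfying Assumption \ref{ass:normal}, with $Z_1'Z_1\propto V_y^{-1}$, along which $F(V_x^{-1})\stackrel{p}{\to}\infty$ and $P(\hat\beta_{2s}-c\,\se_{2s}>\beta)\to1/2$.
\item[(b)] There is a model satisfying Assumption \ref{ass:normal} and a weight matrix $\Omega$ for which $P(\hat\beta_\Omega-c\,\se_\Omega>\beta)>\Pb(c)$.
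\end{itemize}
\end{proposition}

In (a), the first step puts almost all its weight on an irrelevant instrument and returns a value near zero. The second step recovers $\beta$, but its standard error is evaluated at the first-step value and so omits the first-stage noise. The KGW effective $F$-statistic stays bounded in probability in this example.

Part (b) applies to ts2sls. Any pair $(\Omega,V_y)$ arises, up to the scale of $\Omega$, when the instruments are linear combinations of group indicators and the error variance differs by group. Taking $c=0$ shows that under heteroskedasticity the median of ts2sls can be biased away from zero.

\section{Two-Sided Confidence Sets}\label{sec:two}

The outer Wald limit has no corresponding guarantee. When $\pi_x=0$ the distribution of the data does not depend on $\beta$, so any finite outer limit fails as $|\beta|\to\infty$, see Dufour (1997). For a two-sided set it is enough to replace this one limit. Define
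\begin{align*}
m(b)&=g(b)+b\,\tr(W(b)V_x),\\
d(b)&=\hat\pi_x-bV_xW(b)(\hat\pi_y-b\hat\pi_x),\qquad\nu(b)=\big(d(b)'W(b)d(b)\big)^{1/2}.
\end{align*}
The trace term is the kind of correction used in the debiased IVW estimator of Ye, Shao and Kang (2021). Let
\begin{align*}
\mathcal C={}&\{b\geq0:\ b\geq\bit-c\,\se_{it},\ \ m(b)\geq-c\,\nu(b)\}\\
&\cup\{b\leq0:\ b\leq\bit+c\,\se_{it},\ \ m(b)\leq c\,\nu(b)\}.
\end{align*}

\begin{theorem}\label{th:two}
Let Assumption \ref{ass:normal} hold and let $c>0$.
\begin{itemize}
\item[(a)] The set $\mathcal C$ contains $\bit$, and $P(\beta\in\mathcal C)\geq1-2\Pb(c)$.
\item[(b)] It is bounded if $k_zF(V_x^{-1})>\big(c+\sqrt{c^2+k_z}\big)^2$.
\item[(c)] Fix $\beta$, $V_y$, $V_x$ and $\eta\in(0,c)$, and let $\|\pi_x\|\to\infty$. With probability tending to one, $\mathcal C$ contains the interval $\bit\pm(c-\eta)\se_{it}$ and is contained in $\bit\pm(c+\eta)\se_{it}$.
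\end{itemize}
\end{theorem}

The set uses only a normal critical value, and it reduces to the efficient Wald interval as the instruments become strong. Unlike Theorem \ref{th:it}, part (a) is an unconditional statement and is not claimed after screening.

If it is known that $\beta>0$, there is a simpler alternative. Exchanging the two samples gives a model of the same form with coefficient $1/\beta$. Let $L^{*}$ be the lower Wald limit of its iterated estimator. Applying Theorem \ref{th:it} twice, the interval $[\bit-c\,\se_{it},\,1/\max(L^{*},0)]$ has coverage at least $1-2\Pb(c)$. This is a finite-sample version of the direct and reverse regression bounds of Frisch (1934).

\section{Application}\label{sec:app}

Theorem \ref{th:one}(b) can be applied to published results, as it needs only the estimate and its robust standard error. The February 2026 version of KGW reports, for the effect of education on voting intention in Marshall (2019), a ts2sls estimate of $-0.1949$ with cluster-robust standard error $0.0889$. The effective $F$-statistic is $8.58$, close to its critical value of $6.35$. Under Assumption \ref{ass:asy}, an asymptotic 90\% lower limit for $|\beta|$ is
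\[
0.1949-2.06\times0.0889\approx0.012 .
\]
This limit is valid whatever the strength of the instruments, and also conditionally on the effective $F$-test having been passed. For their other two outcomes the same calculation gives no positive lower limit.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I., J. H. Stock and L. Sun (2019): ``Weak Instruments in Instrumental Variables Regression: Theory and Practice,'' \emph{Annual Review of Economics}, 11, 727--753.

Angrist, J. D. and M. Koles\'ar (2024): ``One Instrument to Rule Them All: The Bias and Coverage of Just-ID IV,'' \emph{Journal of Econometrics}, 240, 105398.

Angrist, J. D. and A. B. Krueger (1992): ``The Effect of Age at School Entry on Educational Attainment: An Application of Instrumental Variables with Moments from Two Samples,'' \emph{Journal of the American Statistical Association}, 87, 328--336.

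Angrist, J. D. and A. B. Krueger (1995): ``Split-Sample Instrumental Variables Estimates of the Return to Schooling,'' \emph{Journal of Business \& Economic Statistics}, 13, 225--235.

Bi, N., H. Kang and J. Taylor (2020): ``Inferring Treatment Effects After Testing Instrument Strength in Linear Models,'' arXiv preprint.

Borell, C. (1975): ``The Brunn--Minkowski Inequality in Gauss Space,'' \emph{Inventiones Mathematicae}, 30, 207--216.

Bowden, J., et al.\ (2019): ``Improving the Accuracy of Two-Sample Summary-Data Mendelian Randomization: Moving Beyond the NOME Assumption,'' \emph{International Journal of Epidemiology}, 48, 728--742.

Choi, J., J. Gu and S. Shen (2018): ``Weak-Instrument Robust Inference for Two-Sample Instrumental Variables Regression,'' \emph{Journal of Applied Econometrics}, 33, 109--125.

Dufour, J.-M. (1997): ``Some Impossibility Theorems in Econometrics with Applications to Structural and Dynamic Models,'' \emph{Econometrica}, 65, 1365--1387.

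Esary, J. D., F. Proschan and D. W. Walkup (1967): ``Association of Random Variables, with Applications,'' \emph{Annals of Mathematical Statistics}, 38, 1466--1474.

Frisch, R. (1934): \emph{Statistical Confluence Analysis by Means of Complete Regression Systems}, Oslo: University Institute of Economics.

Hall, A. R., G. D. Rudebusch and D. W. Wilcox (1996): ``Judging Instrument Relevance in Instrumental Variables Estimation,'' \emph{International Economic Review}, 37, 283--298.

Hansen, L. P., J. Heaton and A. Yaron (1996): ``Finite-Sample Properties of Some Alternative GMM Estimators,'' \emph{Journal of Business \& Economic Statistics}, 14, 262--280.

Harris, T. E. (1960): ``A Lower Bound for the Critical Probability in a Certain Percolation Process,'' \emph{Proceedings of the Cambridge Philosophical Society}, 56, 13--20.

Kasenally, F., R. Guan and F. Windmeijer (2026): ``Two-Sample IV: Efficient Two-Step Estimation and Tests for Overidentification and Weak-Instruments,'' arXiv:2606.20240, dated February 2026. Revised December 2026 as ``Two-Sample IV: Efficient Estimation, Overidentification Testing, Weak-Instrument Tests and Inference.''

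Keane, M. and T. Neal (2023): ``Instrument Strength in IV Estimation and Inference: A Guide to Theory and Practice,'' \emph{Journal of Econometrics}, 235, 1625--1653.

Kleibergen, F. (2005): ``Testing Parameters in GMM Without Assuming That They Are Identified,'' \emph{Econometrica}, 73, 1103--1123.

Klevmarken, N. A. (1982): ``Missing Variables and Two-Stage Least-Squares Estimation from More than One Data Set,'' Working Paper 62, Research Institute of Industrial Economics, Stockholm.

Kwapie\'n, S. (1994): ``A Remark on the Median and the Expectation of Convex Functions of Gaussian Vectors,'' in \emph{Probability in Banach Spaces 9}, Boston: Birkh\"auser, 271--272.

Lee, D. S., J. McCrary, M. J. Moreira and J. Porter (2022): ``Valid $t$-Ratio Inference for IV,'' \emph{American Economic Review}, 112, 3260--3290.

Ma, X., J. Wang and C. Wu (2023): ``Breaking the Winner's Curse in Mendelian Randomization: Rerandomized Inverse Variance Weighted Estimator,'' \emph{Annals of Statistics}, 51, 211--232.

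Marshall, J. (2019): ``The Anti-Democrat Diploma: How High School Education Decreases Support for the Democratic Party,'' \emph{American Journal of Political Science}, 63, 67--83.

Montiel Olea, J. L. and C. Pflueger (2013): ``A Robust Test for Weak Instruments,'' \emph{Journal of Business \& Economic Statistics}, 31, 358--369.

Moreira, M. J. (2003): ``A Conditional Likelihood Ratio Test for Structural Models,'' \emph{Econometrica}, 71, 1027--1048.

Pacini, D. and F. Windmeijer (2016): ``Robust Inference for the Two-Sample 2SLS Estimator,'' \emph{Economics Letters}, 146, 50--54.

Pierce, B. L. and S. Burgess (2013): ``Efficient Design for Mendelian Randomization Studies: Subsample and 2-Sample Instrumental Variable Estimators,'' \emph{American Journal of Epidemiology}, 178, 1177--1184.

Staiger, D. and J. H. Stock (1997): ``Instrumental Variables Regression with Weak Instruments,'' \emph{Econometrica}, 65, 557--586.

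Stock, J. H. and M. Yogo (2005): ``Testing for Weak Instruments in Linear IV Regression,'' in \emph{Identification and Inference for Econometric Models}, Cambridge University Press, 80--108.

Sudakov, V. N. and B. S. Tsirelson (1978): ``Extremal Properties of Half-Spaces for Spherically Invariant Measures,'' \emph{Journal of Soviet Mathematics}, 9, 9--18.

Tse, J. (2026): ``Comparing Two-Sample IV Estimators under Weak Instruments,'' arXiv:2611.19690.

Windmeijer, F. (2025): ``The Robust $F$-Statistic as a Test for Weak Instruments,'' \emph{Journal of Econometrics}, 247, 105951.

Ye, T., J. Shao and H. Kang (2021): ``Debiased Inverse-Variance Weighted Estimator in Two-Sample Summary-Data Mendelian Randomization,'' \emph{Annals of Statistics}, 49, 2079--2100.

\endgroup

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
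\setcounter{subsection}{0}\setcounter{equation}{0}

\subsection{Three Lemmas}

Write $k=k_z$ and let $\gamma$ be the standard normal measure on $\mathbb R^k$. We use three published results.

\begin{itemize}
\item \emph{Gaussian isoperimetry} (Borell, 1975; Sudakov and Tsirelson, 1978). If $U$ is a Borel set and $U_c$ is its open neighbourhood of radius $c>0$, then $\gamma(U_c)\geq\Phi(\Phi^{-1}(\gamma(U))+c)$.
\item \emph{Harris's inequality} (Harris, 1960; Esary, Proschan and Walkup, 1967). For a vector of independent real random variables, an increasing event $A$ and a decreasing event $B$ satisfy $P(A\cap B)\leq P(A)P(B)$.
\item \emph{Median and mean} (Kwapie\'n, 1994). If $Q$ is convex and $\gamma$-integrable, then $\gamma(Q\leq\int Q\,d\gamma)\geq1/2$. This is needed only for Theorem \ref{th:two}.
\end{itemize}

\begin{lemma}\label{le:mid}
Let $c>0$, and let $U$ be a Borel set with $\|u_1+u_2\|\geq2c$ for all $u_1,u_2\in U$. Then $\gamma(U)\leq\Pb(c)$.
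\end{lemma}

\begin{proof}
A point in both $U_c$ and $-U_c$ would give $u_1,u_2\in U$ with $\|u_1+u_2\|<2c$. So these sets are disjoint, and $\gamma(U_c)\leq1/2$ by symmetry. Isoperimetry gives $\Phi^{-1}(\gamma(U))+c\leq0$.
\end{proof}

The next lemma is the main step. Fix $c>0$ and $t\in\mathbb R^k$. Fix numbers $p_j$ that are either all positive or all zero. With each $e\in\mathbb R^k$ associate the vector $x$ given by
\[
x_j=t_j-p_je_j .
\]
Let $\omega_j>0$, and let $w_j$ be continuous functions on $[0,\infty)$ with
\begin{equation}\label{eq:w}
0<w_j(\delta)\leq\frac1{1+2p_j\delta}.
\end{equation}
Let $E_1$ be the set of $e$ for which there is a $\delta>0$ with
\begin{equation}\label{eq:E1}
\delta^2\sum_jw_j(\delta)x_j^2=c^2
\quad\text{and}\quad
\sum_jw_j(\zeta)\,x_j(e_j-\zeta x_j)\geq0\ \text{ for all }\zeta\in[0,\delta].
\end{equation}
Let $E_2$ be the set of $e$ for which $x\neq0$ and
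\begin{equation}\label{eq:E2}
\sum_j\omega_jx_je_j\geq c\Big(\sum_j\omega_j^2x_j^2\Big)^{1/2}.
\end{equation}
Both sets are countable unions of compact sets, and so are Borel.

\begin{lemma}\label{le:core}
Let $e\sim\N(0,I_k)$. For $E=E_1$ or $E=E_2$, and every increasing Borel set $D$,
\[
P(e\in E,\ |x|\in D)\leq\Pb(c)\,P(|x|\in D).
\]
\end{lemma}

\begin{proof}
Changing the signs of $t_j$, $e_j$ and $x_j$ together affects none of the conditions, so assume $t\geq0$. Let $E^+=\{e\in E:x\geq0\}$.

\emph{Step 1: midpoints.} Take $e^{(1)},e^{(2)}\in E^+$. Let $\bar e$ be their midpoint, with associated vector $\bar x\geq0$. We claim that there is a vector $a\geq0$ with
\begin{equation}\label{eq:cert}
2a'\bar e-\|a\|^2\geq c^2 .
\end{equation}

For $E_2$, the left side of (\ref{eq:E2}) is concave in $e$ and the right side is convex. So (\ref{eq:E2}) holds at $\bar e$. Also $\bar x\neq0$, as it is the average of two nonzero nonnegative vectors. Take $a_j=c\,\omega_j\bar x_j/(\sum_i\omega_i^2\bar x_i^2)^{1/2}$. Then $a'\bar e\geq c^2=\|a\|^2$, which gives (\ref{eq:cert}).

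For $E_1$, let $\delta_1$ and $\delta_2$ be values for which the two points satisfy (\ref{eq:E1}), labelled so that $\delta_1\leq\delta_2$. Put $\delta=\delta_1$, $w_j=w_j(\delta)$ and $q_j=\delta p_j$. Write
\[
e^{(1)}=\bar e+\Delta,\quad e^{(2)}=\bar e-\Delta,\quad
x_j^{(1)}=\bar x_j-p_j\Delta_j,\quad x_j^{(2)}=\bar x_j+p_j\Delta_j .
\]
Both points satisfy the inequality in (\ref{eq:E1}) at $\zeta=\delta$. Averaging the two inequalities gives
\[
\sum_jw_j\bar x_j\bar e_j\geq\sum_jw_j\left[\delta\bar x_j^2+p_j(1+q_j)\Delta_j^2\right].
\]
The equality in (\ref{eq:E1}) for the first point is
\[
c^2=\sum_jw_j(\delta\bar x_j-q_j\Delta_j)^2 .
\]
Take $a_j=\delta w_j\bar x_j\geq0$. The last two displays give
\[
2a'\bar e-\|a\|^2-c^2\geq\sum_jw_j\left[(1-w_j)\delta^2\bar x_j^2+2q_j\delta\bar x_j\Delta_j+q_j(2+q_j)\Delta_j^2\right].
\]
By (\ref{eq:w}), $1-w_j\geq2q_j/(1+2q_j)\geq q_j/(2+q_j)$. So the $j$th bracket is at least
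\[
\frac{q_j}{2+q_j}\big(\delta\bar x_j+(2+q_j)\Delta_j\big)^2\geq0,
\]
which proves (\ref{eq:cert}).

\emph{Step 2: an increasing set of small measure.} If $u\geq\bar e$, then
\[
\|u\|^2\geq2a'u-\|a\|^2\geq2a'\bar e-\|a\|^2\geq c^2 .
\]
Hence the midpoint of any two points of $E^++[0,\infty)^k$ has norm at least $c$. The same holds for the closure $U$ of this set. The set $U$ is increasing, and $\gamma(U)\leq\Pb(c)$ by Lemma \ref{le:mid}.

\emph{Step 3: reflection and screening.} If all $p_j=0$, then $x=t$ is constant and $E=E^+\subseteq U$, so we are done. Otherwise define
\[
\tilde e_j=(t_j-|x_j|)/p_j\leq e_j .
\]
The vector associated with $\tilde e$ is $|x|$, and
\[
|x_j|\tilde e_j=\frac{t_j|x_j|-x_j^2}{p_j}\geq\frac{t_jx_j-x_j^2}{p_j}=x_je_j .
\]
Conditions (\ref{eq:E1}) and (\ref{eq:E2}) depend only on the $x_j^2$ and the $x_je_j$, and are preserved when the latter increase. Therefore
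\[
\{e\in E\}\subseteq\{\tilde e\in E^+\}\subseteq\{\tilde e\in U\}\subseteq\{e\in U\}.
\]
The event $\{\tilde e\in U\}$ is decreasing in the independent variables $|x_1|,\ldots,|x_k|$. By Harris's inequality,
\[
P(e\in E,\ |x|\in D)\leq P(\tilde e\in U)\,P(|x|\in D)\leq\gamma(U)\,P(|x|\in D).\qedhere
\]
\end{proof}

The last lemma deals with estimates of the wrong sign.

\begin{lemma}\label{le:sign}
Let $X_j\sim\N(\pi_j,1)$ and $Y_j\sim\N(\beta\pi_j,\sigma_j^2)$ be mutually independent, with $\beta\geq0$ and $\sigma_j\geq0$. Let $B$ be a Borel set whose indicator is a function of $|X|$ and the products $X_jY_j$, nondecreasing in each product. Then $P((X,-Y)\in B)\leq P((X,Y)\in B)$.
\end{lemma}

\begin{proof}
Given $|X|$ and $|Y|$, all signs are independent. The sign of $X_j$ has mean $\tanh(\pi_j|X_j|)$. The sign of $Y_j$ has mean $\tanh(\beta\pi_j|Y_j|/\sigma_j^2)$, or equals the sign of $\beta\pi_j$ if $\sigma_j=0$. The product of the two means is nonnegative. So the $X_jY_j$ are conditionally independent, and each equals $+|X_jY_j|$ with probability at least $1/2$. The vector $(X_jY_j)_j$ is thus conditionally stochastically larger than its negative.
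\end{proof}

\subsection{Proof of Theorem \ref{th:it}}

Replacing $\hat\pi_y$ by $-\hat\pi_y$ changes the signs of $\beta$ and $\bit$ and leaves $\se_{it}$ unchanged. So assume $\beta\geq0$. The functions $f$, $g$ and $h$ are invariant to nonsingular linear transformations of the instruments. We therefore work with
\[
X=G\hat\pi_x\sim\N(\pi,I),\qquad Y=G\hat\pi_y\sim\N(\beta\pi,\diag(\sigma_j^2)),
\]
where $\pi=G\pi_x$. Then
\begin{equation}\label{eq:gh}
g(b)=\sum_j\frac{X_jY_j-bX_j^2}{\sigma_j^2+b^2},\qquad h(b)=\sum_j\frac{X_j^2}{\sigma_j^2+b^2}.
\end{equation}

Let $c>0$, and let $B$ be the set of $(X,Y)$ for which there is a $b^*>\beta$ with
\begin{equation}\label{eq:B}
(b^*-\beta)^2h(b^*)=c^2\qquad\text{and}\qquad g\geq0\ \text{ on }[\beta,b^*].
\end{equation}
Suppose that $\bit-c\,\se_{it}>\beta$. Then $\bit>\beta$ and $(\bit-\beta)^2h(\bit)>c^2$. By continuity, the equality in (\ref{eq:B}) holds at some $b^*\in(\beta,\bit)$, and the inequality follows from (\ref{eq:first}). So $(X,Y)\in B$. In the same way, $\bit+c\,\se_{it}<-\beta$ implies $(X,-Y)\in B$.

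Now let $s_j=(\sigma_j^2+\beta^2)^{1/2}$ and
\begin{equation}\label{eq:can}
e_j=\frac{Y_j-\beta X_j}{s_j},\qquad x_j=\frac{X_j}{s_j},\qquad p_j=\frac{\beta}{s_j^2},\qquad t_j=x_j+p_je_j .
\end{equation}
Then $e\sim\N(0,I_k)$ and $\mathrm{cov}(x_j,e_j)=-p_j$, so $t$ is independent of $e$. The functions
\[
w_j(\delta)=\frac{s_j^2}{\sigma_j^2+(\beta+\delta)^2}=\frac1{1+2p_j\delta+\delta^2/s_j^2}
\]
satisfy (\ref{eq:w}), and
\[
g(\beta+\delta)=\sum_jw_j(\delta)x_j(e_j-\delta x_j),\qquad h(\beta+\delta)=\sum_jw_j(\delta)x_j^2 .
\]
Given $t$, the event $\{(X,Y)\in B\}$ is thus $\{e\in E_1\}$, and $A$ is an increasing event in $|x|$. We apply Lemma \ref{le:core} and average over $t$. By (\ref{eq:gh}), Lemma \ref{le:sign} applies to the intersection of $B$ with the screen. Together these give
\begin{equation}\label{eq:Bbound}
P\big((X,-Y)\in B,\ A\big)\leq P\big((X,Y)\in B,\ A\big)\leq\Pb(c)P(A).
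\end{equation}
This proves (\ref{eq:main}) for $c>0$, and letting $c\downarrow0$ proves it for $c=0$.

In particular, $P(\bit>\beta\mid A)\leq1/2$. The sign of $\bit$ is that of $\sum_jX_jY_j/\sigma_j^2$. Lemma \ref{le:sign} then gives $P(\bit<0\mid A)\leq P(\bit>0\mid A)$, so that $P(\bit<0\mid A)\leq1/2$. These two bounds are equivalent to the existence of a median in $[0,\beta]$. \qed

\subsection{Proof of Theorem \ref{th:one}}

Again assume $\beta\geq0$ and $c>0$, and transform by $G$, so that $V_x=I$ and $\Omega=\diag(\lambda_j)$. Let $B_\Omega$ be the set of $(X,Y)$ with $X\neq0$ and
\begin{equation}\label{eq:BO}
X'\Omega(Y-\beta X)\geq c\,\big(X'\Omega(V_y+\beta^2I)\Omega X\big)^{1/2}.
\end{equation}
If $\pm\hat\beta_\Omega-c\,\se_\Omega>\beta$, then $\hat\beta_\Omega^2\geq\beta^2$, and so $(X,\pm Y)\in B_\Omega$.

(a) When $V_y$ is diagonal, the substitution (\ref{eq:can}) turns (\ref{eq:BO}) into (\ref{eq:E2}) with $\omega_j=\lambda_js_j^2$. Lemmas \ref{le:core} and \ref{le:sign} give (\ref{eq:Bbound}) for $B_\Omega$. The case $c=0$ and the median follow as before, since $\hat\beta_\Omega$ has the sign of $\sum_j\lambda_jX_jY_j$.

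(b) Define
\[
N_1=\frac{X'\Omega(Y-\beta\pi)}{(X'\Omega V_y\Omega X)^{1/2}},\qquad
T^{\pm}=\frac{X'\Omega(\pm\pi-X)}{\|\Omega X\|}.
\]
The variable $N_1$ is standard normal and independent of $X$, and
\[
X'\Omega(\pm Y-\beta X)=\pm N_1\,(X'\Omega V_y\Omega X)^{1/2}+T^{\pm}\beta\,\|\Omega X\| .
\]
Write $a_+=\max(a,0)$. By the Cauchy--Schwarz inequality, $(X,\pm Y)\in B_\Omega$ implies
\[
(\pm N_1)_+^2+(T^{\pm})_+^2\geq c^2 .
\]
Lemma \ref{le:core} for $E_2$, with $t=\pi$, $p_j=1$, $e=\pi-X$ and $\omega_j=\lambda_j$, gives $P(T^+\geq u\mid A)\leq\Pb(u)$ for all $u>0$. Lemma \ref{le:sign}, with the constant vector $\pi$ in the role of $Y$, gives the same bound for $T^-$.

Given $A$, the variable $(T^\pm)_+$ is therefore independent of $N_1$ and stochastically no larger than $(N_2)_+$, where $N_2$ is a further independent standard normal. Hence
\[
P\big((X,\pm Y)\in B_\Omega\mid A\big)\leq P\big((N_1)_+^2+(N_2)_+^2\geq c^2\big).
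\]
The right side equals $\tfrac12P(\chi_1^2\geq c^2)+\tfrac14P(\chi_2^2\geq c^2)=\bar\Psi(c)$. \qed

\subsection{Proof of Proposition \ref{pr:asy}}

Take a subsequence along which the limsup is attained. By passing to a further subsequence, and changing the sign of $\hat\pi_y$ if needed, we may assume that $\beta_n\geq0$ and that one of the two cases below holds. Put $X_n=\sqrt n\hat\pi_x$ and $Y_n=\sqrt n\hat\pi_y$. All statistics are unchanged when computed from $X_n$, $Y_n$, $n\hat V_x$, $n\hat V_y$ and $\Omega_n/n$.

\emph{Case 1: $\sqrt n\|\pi_{x,n}\|\to\infty$ and $\pi_{x,n}/\|\pi_{x,n}\|$ converges.} Then $P(A_n)\to1$, and $X_n/\|X_n\|$ has a constant probability limit. By (\ref{eq:fbound}), $\bit-\beta_n\stackrel{p}{\to}0$. Hence
\[
\frac{\bit-\beta_n}{\se_{it}}=\frac{X_n'W(\bit)(Y_n-\beta_nX_n)}{(X_n'W(\bit)X_n)^{1/2}}\stackrel{d}{\to}\N(0,1),
\]
and likewise for the one-step estimator. The two events in the proposition imply that this ratio is above $c$ and below $-c$ respectively. Each therefore has limsup probability at most $\Pb(c)$.

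\emph{Case 2: $\sqrt n\pi_{x,n}$ converges.} Then $(X_n,Y_n,n\hat V_x,n\hat V_y,\Omega_n/n,\beta_n)$ converges in distribution to a model satisfying Assumption \ref{ass:normal}. Regard $B$ and $B_\Omega$, written in the original coordinates, as sets of these arguments. They are subsets of the space in which $X\neq0$ and the matrices are positive definite.

The set $B_\Omega$ is clearly closed in this space. To see that $B$ is closed, take a convergent sequence in $B$. The associated values $b^*$ in (\ref{eq:B}) satisfy $0\leq b^*\leq f(b^*)$, so they are bounded by (\ref{eq:fbound}). Any limit point of them satisfies (\ref{eq:B}) by continuity, and it exceeds $\beta$ because $c>0$.

Let $A$ be the event $\{F(M)\geq\tau\}$ in the limiting model, or the whole space. It is a screen of the required kind. Also $P(A_n)\to P(A)>0$, as $F(M)$ has a continuous distribution with unbounded support. The portmanteau theorem and (\ref{eq:Bbound}) give
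\[
\limsup_nP\big((X_n,\pm Y_n)\in B,\ A_n\big)\leq P\big((X,\pm Y)\in B,\ A\big)\leq\Pb(c)P(A).
\]
The bounds for $B_\Omega$ in the proof of Theorem \ref{th:one} carry over in the same way. \qed

\subsection{Proof of Proposition \ref{pr:counter}}

(a) Take $V_x=I$, $V_y=\diag(\ell^{-10},\ell^{-6})$ and $\pi_x=(0,\ell)'$, with $\ell\to\infty$. With independent standard normals $\xi_1,\ldots,\xi_4$, write
\[
\hat\pi_x=(\xi_1,\ \ell+\xi_2)',\qquad\hat\pi_y=(\ell^{-5}\xi_3,\ \ell+\ell^{-3}\xi_4)'.
\]
The following limits hold almost surely. First, $F(V_x^{-1})\to\infty$. The first-step estimator is
\[
\hat\beta_1=f(0)=\frac{\ell^{-1}\xi_1\xi_3+(\ell+\xi_2)(\ell+\ell^{-3}\xi_4)}{\ell^4\xi_1^2+(\ell+\xi_2)^2},
\]
so $\ell^2\hat\beta_1\to\xi_1^{-2}$. Hence $V_y/\hat\beta_1^2\to0$, and the diagonal matrix $\hat\beta_1^2W(\hat\beta_1)$ tends to $I$. It follows that $\ell(\hat\beta_{2s}-1)\to-\xi_2$ and $\ell\,\se_{2s}\to0$. The probability therefore tends to $P(\xi_2<0)=1/2$.

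(b) We first allow the singular matrices $V_x=\diag(1,0)$ and $V_y=\diag(0,1)$. For $\eta,\epsilon>0$, take
\[
\Omega=\begin{pmatrix}\epsilon&1\\1&2/\epsilon\end{pmatrix},\qquad\pi_x=\eta^{-1}\Omega^{-1}\begin{pmatrix}1\\1\end{pmatrix}.
\]
Then $e=\hat\pi_y-\hat\pi_x\sim\N(0,I_2)$ and $\eta\,\Omega\hat\pi_x=(1-\eta\epsilon e_1,\ 1-\eta e_1)'$. As $\epsilon\to0$, we have $\hat\pi_x'\Omega\hat\pi_x\to\infty$ and $\hat\beta_\Omega\to1$. So $(\hat\beta_\Omega-1)/\se_\Omega$ converges almost surely to
\[
T_\eta=e_1\cos\theta+e_2\sin\theta,\qquad\theta=\arctan(1-\eta e_1).
\]
Let $N_1=(e_1+e_2)/\sqrt2$ and $N_2=(e_2-e_1)/\sqrt2$, which are independent standard normals. Taylor's theorem gives
\[
T_\eta=N_1+\frac{\eta}{\sqrt8}(N_2^2-N_1N_2)+R,\qquad|R|\leq C\eta^2\|e\|^3,
\]
for an absolute constant $C$. With probability $1-o(\eta)$, both $|N_1|$ and $|N_2|$ are at most $\eta^{-1/4}$, and then $R=O(\eta^{5/4})$. Conditioning on $N_2$ and solving for $N_1$, we get
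\[
P(T_\eta>c)=\Pb(c)+\frac{\eta\,\phi(c)}{\sqrt8}\,\mathbb E\left[N_2^2-cN_2\right]+o(\eta),
\]
where $\phi$ is the standard normal density. The expectation equals one, so $P(T_\eta>c)>\Pb(c)$ for small $\eta$. By Fatou's lemma the strict inequality holds for small $\epsilon>0$. By Fatou's lemma again, it still holds when the zeros in $V_x$ and $V_y$ are replaced by small positive numbers. \qed

\subsection{Proof of Theorem \ref{th:two}}

We use the coordinates of the proof of Theorem \ref{th:it}, which leave $m$ and $\nu$ unchanged. Changing the sign of $Y$ maps $\mathcal C$ to $-\mathcal C$, so assume $\beta\geq0$.

(a) As $g(\bit)=0$, the value $m(\bit)$ has the sign of $\bit$. So $\bit\in\mathcal C$.

For the coverage, by Theorem \ref{th:it} it is enough to show that $P(m(\beta)<-c\,\nu(\beta))\leq\Pb(c)$. This follows from a standard combination of convexity and isoperimetry. Condition on $t$ in (\ref{eq:can}), and consider the convex function
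\[
Q(e)=\sum_jp_je_j^2-t'e,\qquad\text{with mean}\quad\mu=\sum_jp_j=\beta\,\tr W(\beta).
\]
We have $g(\beta)=-Q(e)$ and $d_j(\beta)/s_j=t_j-2p_je_j$. Hence
\[
m(\beta)=\mu-Q(e),\qquad\nu(\beta)=\|\nabla Q(e)\|.
\]
If $m(\beta)<-c\,\nu(\beta)$, then for all $\|u\|\leq c$,
\[
Q(e+u)\geq Q(e)-c\,\|\nabla Q(e)\|>\mu .
\]
So $e$ lies outside the $c$-neighbourhood of $\{Q\leq\mu\}$. The set $\{Q\leq\mu\}$ has measure at least $1/2$ by Kwapie\'n's inequality. By isoperimetry, its neighbourhood has measure at least $\Phi(c)$.

(b) As $|b|\to\infty$, we have $b\,m(b)\to k-\|X\|^2$ and $|b|\,\nu(b)\to2\|X\|$. All large $|b|$ are therefore excluded if $\|X\|^2-k>2c\|X\|$. Since $\|X\|^2=kF(V_x^{-1})$, this is the stated condition.

(c) Let $\rho=\|\pi\|\to\infty$ and $\langle b\rangle=(1+b^2)^{1/2}$. By (\ref{eq:fbound}), $\bit-\beta=O_p(\rho^{-1})$, and $\se_{it}$ is of exact order $\rho^{-1}$. Write
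\[
m(b)=-(b-\beta)h(b)+X'W(b)(Y-\beta X)+b\,\tr W(b).
\]
Uniformly in $b$, the function $h(b)$ is of exact order $\rho^2/\langle b\rangle^2$, and the last two terms are $O_p(\rho/\langle b\rangle)$. Also $\nu(b)=O_p(\rho/\langle b\rangle)$, because $|d_j(b)|\leq2|X_j|+|Y_j|/(2\sigma_j)$.

Thus $m(b)\geq-c\,\nu(b)$ implies $b-\beta\leq\langle b\rangle O_p(\rho^{-1})$. As $\langle b\rangle\leq\langle\beta\rangle+|b-\beta|$, this gives $b-\beta\leq O_p(\rho^{-1})$. In the same way, $m(b)\leq c\,\nu(b)$ implies $\beta-b\leq O_p(\rho^{-1})$. With the Wald conditions in the definition of $\mathcal C$, we get $\sup_{b\in\mathcal C}|b-\beta|=O_p(\rho^{-1})$.

For any fixed $K$, uniformly over $|b-\beta|\leq K/\rho$,
\[
W(b)=W(\bit)+O_p(\rho^{-1}),\qquad f(b)=\bit+O_p(\rho^{-2}),\qquad d(b)=X+O_p(1).
\]
On this range, therefore,
\[
\frac{m(b)}{\nu(b)}=\frac{\bit-b}{\se_{it}}+o_p(1)
\]
uniformly, and the two inclusions follow. \qed

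\end{document}
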